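# A short convergence proof for the knowledge gradient with non-parametric beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract** We revisit the theorem of Barut and Powell that the knowledge gradient with kernel-based beliefs measures every alternative infinitely often. Their paper gives two formulas for the kernel estimator and two descriptions of the predictive weights. For three of the four resulting policies, we derive the theorem from two elementary inequalities, without requiring an everywhere positive kernel. For the fourth, the published argument has a gap, which we do not close completely. There we prove that, if the prior means are distinct, at most one alternative is measured finitely often.

**Keywords** Ranking and selection · Knowledge gradient · Kernel estimation · Consistency

## 1 Introduction

We study the search for the best of finitely many alternatives from noisy sequential measurements. Barut and Powell [1] estimate the unknown values by averaging kernel estimators, and choose measurements by a knowledge gradient rule called KGNP. Their Theorem 1 states that if some kernel is everywhere positive, then KGNP almost surely measures each alternative infinitely often.

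The knowledge gradient goes back to [6]. Its convergence is proved in [4] for independent beliefs and in [5] for correlated beliefs, and [3] gives a general sufficient condition. The closest relative of KGNP is the hierarchical policy of [8], whose analysis keeps the estimated bias above a positive floor. The proof in [1] adapts [5]. It uses four lemmas, the law of the iterated logarithm and a formula for the upper envelope of a family of lines.

We keep the comparison between finitely and infinitely measured alternatives from [1, 5]. Our first step, showing that the largest score tends to zero, is also standard; see [2, 10]. Our partial result adapts the analysis of sampling ratios in [9]; see also [7].

Our contributions are as follows. (1) We prove the theorem briefly when the predictive weights are the expected next-step weights, as [1] describes them in words. (2) We prove it when those weights keep the current bias, as in the displayed formula of [1], for the estimator defined in [1, Sect. 3]. (3) We give a weaker result when that formula is combined with the precision-weighted estimator of [1, Sect. 3.1]. This last combination is probably the one intended for computation, and **for it we fall short of the full theorem**.

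Sections 2–4 define the policies. Section 5 gives the short proof, Sect. 6 treats the remaining policy, and Sect. 7 concludes. Supporting proofs are in Sect. 8.

## 2 Model

Let $\mathcal X$ be finite and let $\mu\sim\mathcal N(\mu^0,\Sigma^0)$ be the vector of true values. The $j$th measurement of $x$ returns $\mu_x+\varepsilon_{x,j}$. The errors $\varepsilon_{x,j}\sim\mathcal N(0,\lambda_x)$, with $\lambda_x>0$, are independent of each other and of $\mu$.

If $x$ has been measured $N$ times by time $n$, its precision and base estimate are
$$\beta_x^n=\beta_x^0+\frac N{\lambda_x},\qquad m_x^n=\frac1{\beta_x^n}\Big(\beta_x^0\mu_x^0+\frac1{\lambda_x}\sum_{j\le N}(\mu_x+\varepsilon_{x,j})\Big).$$
As in [1, Lemma 2], we take $\beta_x^0>0$.

Let $S\neq\emptyset$ be the random set of alternatives measured infinitely often, and let $T=\mathcal X\setminus S$. We work on the almost sure event where the strong law holds for each error sequence. On this event every $m_x^n$ has a finite limit $m_x^\infty$. The limit is $\mu_x$ for $x\in S$, and the sequence is eventually constant for $x\in T$. We usually omit the index $n$.

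## 3 Estimation of $\mu_x$

Let $K_0,\dots,K_k$ be nonnegative kernels on $\mathcal X$ with no zero rows, where $K_0(y,z)=1_{\{y=z\}}$. Put
$$A_y^i=\sum_z\beta_zK_i(y,z),\qquad (\sigma_y^i)^2=\frac{\sum_z\beta_zK_i(y,z)^2}{(A_y^i)^2}.$$
If the positive kernel values lie in $[\kappa,\kappa']$, with $\kappa>0$, then
$$\kappa/A_y^i\le(\sigma_y^i)^2\le\kappa'/A_y^i.\tag{1}$$

Section 3 of [1] defines the kernel estimate with fixed coefficients, while its Sects. 3.1 and 4.2 weight by precision:
$$\text{(F)}\quad\hat\mu_y^i=\frac{\sum_zK_i(y,z)m_z}{\sum_zK_i(y,z)},\qquad\qquad\text{(P)}\quad\hat\mu_y^i=\frac{\sum_z\beta_zK_i(y,z)m_z}{A_y^i}.$$
In both cases the estimated squared bias is $\nu_y^i=(\hat\mu_y^i-m_y)^2$, and the estimates are combined by
$$e_y^i=(\sigma_y^i)^2+\nu_y^i,\qquad\sigma_y^2=\Big(\sum_i1/e_y^i\Big)^{-1},\qquad w_y^i=\frac{\sigma_y^2}{e_y^i},\qquad\hat\mu_y=\sum_iw_y^i\hat\mu_y^i.$$
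Since $\nu_y^0=0$, $e_y^0=1/\beta_y$ and $w_y^i\sqrt{e_y^i}\le\sigma_y$, we have
$$\sigma_y^2\le1/\beta_y,\qquad|\hat\mu_y-m_y|\le k\sigma_y.\tag{2}$$

## 4 Measurement decision

Fix a candidate $x$. A bar on $\beta$, $A$ or $\sigma^i$ means that $\beta_x$ has been increased by $1/\lambda_x$. The next observation is modelled as $\hat\mu_x+s_xZ$, where $Z$ is standard normal and $s_x^2=\sigma_x^2+\lambda_x$. Expectations below are over $Z$ only.

Section 4.2 of [1] describes the predictive weights $\bar w_y^i(x)$, which sum to one over $i$, in two ways.

- *Expected weights.* In words, $\bar w_y^i(x)$ is the expected value of $w_y^i$ after this observation.
- *Frozen weights.* The displayed formula keeps the current bias. With a stray summation removed, it reads $\bar w_y^i(x)\propto((\bar\sigma_y^i)^2+\nu_y^i)^{-1}$.

With frozen weights we assume that $\Sigma^0$ is nonsingular. This is the continuously distributed prior of the remark following [1, Lemma 3].

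Set $g_y^i=K_i(y,x)/(\lambda_x\bar A_y^i)\in[0,1]$ and
$$a_y(x)=\sum_i\bar w_y^i(x)\big[(1-g_y^i)\hat\mu_y^i+g_y^i\hat\mu_x\big],\qquad b_y(x)=s_x\sum_i\bar w_y^i(x)g_y^i.$$
At time $n$, KGNP measures a maximizer $x^n$ of
$$v_x=\mathbb E\max_y\big(a_y(x)+b_y(x)Z\big)-\max_ya_y(x).$$
This is the score that [1] computes by its Eq. (4) and bounds in its convergence proof. One display in [1] subtracts $\max_y\hat\mu_y$ instead, and we do not treat that variant.

Let $\psi(r)=\mathbb E(rZ-1)^+$. On $[0,\infty)$ this function is convex and strictly increasing, with $\psi(0)=0$. The following bounds are proved in Sect. 8.1.

**Proposition 1** *There is a constant $C$ such that, at all times and for all $x,y$,*
$$0\le b_y(x)\le\frac C{\max(\beta_x,\beta_y)}.\tag{3}$$
*If $D>0$ and $D\ge\max_ya_y(x)-\min_ya_y(x)$, then for all $z$,*
$$D\,\psi\Big(\frac{|b_x(x)-b_z(x)|}{2D}\Big)\le v_x\le\max_yb_y(x).\tag{4}$$

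## 5 Convergence results

**Theorem 1** *Suppose KGNP uses expected weights with either estimator, or frozen weights with estimator (F). Then almost surely every alternative is measured infinitely often.*

*Proof* Eventually $x^n\in S$, so $\beta_{x^n}^n\to\infty$. By (3) and (4),
$$\max_xv_x=v_{x^n}\le C/\beta_{x^n}^n\to0.$$
The $a_y(x)$ are convex combinations of the convergent base estimates, so on each sample path one $D$ serves in (4) at all times. Hence $b_x(x)-b_z(x)\to0$ for all $x,z$. Taking $z\in S$ and using (3), we get $b_x(x)\to0$. The term $i=0$ of $b_x(x)$ gives
$$b_x(x)\ge\frac{\bar w_x^0(x)}{\sqrt{\lambda_x}\,\bar\beta_x}.\tag{5}$$
Now suppose $x\in T$. Then $\bar\beta_x$ is eventually constant, so
$$\bar w_x^0(x)\to0.\tag{6}$$

Call kernel $i$ *active at $x$* if $K_i(x,z)>0$ for some $z\in S$. For an active kernel, $A_x^i\to\infty$. For an inactive one, $\sigma_x^i$ and $\bar\sigma_x^i$ are eventually positive constants. Given squared biases $\nu^i$ with $\nu^0=0$, the weight of kernel $0$ is
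$$\bar\beta_x\Big/\sum_i\big((\bar\sigma_x^i)^2+\nu^i\big)^{-1}.\tag{7}$$
This stays bounded away from zero whenever the $\nu^i$ of the active kernels do. We use this to contradict (6).

*Expected weights.* The modelled observation changes only the base estimate $m_x$, which becomes affine in $Z$ with slope $s_x/(\lambda_x\bar\beta_x)$. For active $i$, the coefficient of $m_x$ in the updated $\hat\mu_x^i$ is
$$\frac{K_i(x,x)}{\sum_zK_i(x,z)}<1\ \text{ under (F)},\qquad\frac{\bar\beta_xK_i(x,x)}{\bar A_x^i}\to0\ \text{ under (P)}.$$
So there is $\gamma>0$ such that, for large $n$, each active updated difference $\hat\mu_x^i-m_x$ is affine in $Z$ with slope at least $\gamma$ in modulus. Such a difference lies in $(-\delta,\delta)$ with probability at most $\delta/\gamma$. Take $\delta=\gamma/(2k+2)$. With probability at least $1/2$, every active squared bias is at least $\delta^2$. The expectation of (7) is therefore bounded away from zero, contradicting (6).

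*Frozen weights with (F).* For active $i$,
$$\hat\mu_x^i-m_x\to\frac{\sum_{z\in S}K_i(x,z)\mu_z+\sum_{z\in T}K_i(x,z)m_z^\infty}{\sum_zK_i(x,z)}-m_x^\infty.$$
For fixed $m_T^\infty$, the limit is a nonconstant affine function of $\mu_S$. By Lemma 1 (Sect. 8.2), almost surely none of these limits vanishes. So (7) is bounded away from zero, again contradicting (6). □

**Corollary 1** *For these policies, almost surely $\hat\mu_x\to\mu_x$ for every $x$, and eventually every maximizer of $\hat\mu$ maximizes $\mu$.*

*Proof* By Theorem 1, $\beta_x\to\infty$ and $m_x\to\mu_x$. Apply (2) and the finiteness of $\mathcal X$. □

*Remark* The derivation of (6) holds for any nonnegative squared biases with $\nu^0=0$. By (7), Theorem 1 therefore extends to frozen weights with (P) if the $\nu^i$, $i\ge1$, have a positive floor as in [8]. This includes fixed positive variances in the weights of [1, Proposition 1].

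## 6 Extension to frozen weights with estimator (P)

For the remaining policy, [1] relies on its Lemma 3, which asserts that $\liminf|\hat\mu_x^i-m_x|>0$ for $x\in T$. The reason given is that a continuous random variable almost surely misses the cluster points of the kernel estimate. No property of the policy is used. Under (P), however, the cluster points depend on the sampling proportions, which may depend on that same variable.

For example, take three alternatives and $K_1\equiv1$. Measure alternative 3 once. Afterwards, measure 1 when $\hat\mu_3^1<m_3$ and measure 2 otherwise. A measurement of $z\in\{1,2\}$ adds $(\mu_z+\varepsilon_{z,j}-m_3)/\lambda_z$ to $U=A_3^1(\hat\mu_3^1-m_3)$. On the event $\mu_2<m_3<\mu_1$, which has positive probability, the drift of $U$ always points toward zero. Thus $|U|$ is at most its initial size or one increment, plus the modulus of a sum of consecutive scaled errors. This is $o(n)$ by the strong law. Since $A_3^1$ grows linearly, $\hat\mu_3^1\to m_3$.

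This policy is not KGNP, so the example invalidates the argument without refuting the theorem. For KGNP we prove the following in Sect. 8.3.

**Theorem 2** *Suppose KGNP uses frozen weights with estimator (P). Almost surely, $\sigma_y\to0$ for every $y\in\mathcal X$, and $m_y^\infty$ takes the same value for all $y\in T$. If the prior means $\mu_y^0$ are distinct, then $|T|\le1$ almost surely.*

## 7 Conclusion

Bounds (3) and (4) show that KGNP can abandon an alternative only if the predictive weight on its base estimate vanishes. For three versions of the policy, this is easily excluded. For frozen weights with estimator (P), we have neither excluded nor constructed the exceptional alternatives that Theorem 2 allows.

## 8 Proofs

Theorem 1 uses only Sects. 8.1 and 8.2.

### 8.1 Proof of Proposition 1

By (2), $s_x^2\le\lambda_x+1/\beta_x^0$. Since $\bar A_y^i\ge\beta_xK_i(y,x)$, we have $g_y^i\le1/(\lambda_x\beta_x)$, and so $b_y(x)\le C/\beta_x$.

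By (1), we also have $g_y^i\le\kappa'(\bar\sigma_y^i)^2/(\kappa\lambda_x)$. Any weights $w^i\propto((\bar\sigma_y^i)^2+\nu^i)^{-1}$ with $\nu^i\ge0$ and $\nu^0=0$ satisfy
$$w^i(\bar\sigma_y^i)^2\le w^0(\bar\sigma_y^0)^2\le1/\beta_y.$$
Frozen weights have this form, and expected weights are averages of such weights. Hence $b_y(x)\le C/\beta_y$, which proves (3).

Now drop the argument $x$ and let $u$ maximize $a_y$. Then
$$v_x=\mathbb E\max_y\big[(b_y-b_u)Z-(a_u-a_y)\big]^+.\tag{8}$$
This is at most $\mathbb E|Z|\max_yb_y\le\max_yb_y$. For the lower bound, one of $y=x$ and $y=z$ has $|b_y-b_u|\ge|b_x-b_z|/2$. Keep only that term, and use $a_u-a_y\le D$ and the symmetry of $Z$. □

### 8.2 A lemma on null sets

**Lemma 1** *Let $\Sigma^0$ be nonsingular. For each partition of $\mathcal X$ into nonempty sets $S',T'$, let $E_{S'}\subset\mathbb R^{S'}\times\mathbb R^{T'}$ be a Borel set whose section at every point of $\mathbb R^{T'}$ is Lebesgue null. Then almost surely $T=\emptyset$ or $(\mu_S,m_T^\infty)\notin E_S$.*

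*Proof* Fix $S'$ and deterministic counts $(N_y)_{y\in T'}$. Let $m'$ be the vector of base estimates formed from the first $N_y$ observations of each $y\in T'$. It is a function of $\mu_{T'}$ and the errors. Given these, $\mu_{S'}$ has a density, so $\mathbb P((\mu_{S'},m')\in E_{S'})=0$. Take the union over the countably many choices of $S'$ and counts. □

### 8.3 Proof of Theorem 2

If $T=\emptyset$, use (2). Assume $T\ne\emptyset$. By Lemma 1, we may assume that the $\mu_z$, $z\in S$, are distinct and differ from every $m_y^\infty$, $y\in T$. Constants below may depend on the sample path.

*Step 1: limits of the estimates.* For $y\in S$, (2) gives $\sigma_y\to0$. For $y\in T$, (6) and (7) show that active kernels exist and that their smallest squared bias tends to zero. Their variances vanish by (1), so $\sigma_y^2\le\min_ie_y^i\to0$. By (2), $\hat\mu_y\to m_y^\infty$ for every $y$.

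Write $\hat\mu_y=\sum_zp_{yz}m_z$, where
$$p_{yz}=\sum_iw_y^i\beta_zK_i(y,z)/A_y^i$$
is a stochastic matrix. Inactive kernels have $w_y^i=\sigma_y^2/e_y^i\to0$, and active kernels have $A_y^i\to\infty$. Hence $p_{yz}\to0$ for $z\in T$.

Let $u$ and $l$ be the best and worst members of $S$. It follows that $\mu_l<m_y^\infty<\mu_u$ for $y\in T$. Put $d_y=\mu_u-m_y^\infty$, which is positive for $y\ne u$. Then
$$\sum_zp_{yz}d_z\to d_y,\qquad p_{uu}\to1,\qquad p_{ll}\to1.\tag{9}$$
The last two limits follow from the first, because $d_u$ and $d_l$ are strict extremes.

*Step 2: comparison of scores.* Let $x\in S$ and $c_x=\lambda_x^{-1/2}$. Since $\bar\beta_x/\beta_x\to1$, the frozen weights satisfy $\bar w_y^i(x)/w_y^i\to1$. Thus
$$a_y(x)\to m_y^\infty,\qquad b_y(x)=(1+o(1))\,c_xp_{yx}/\beta_x.$$
For large $n$, define
$$r_x=\max_{y\ne u}\frac{|b_y(x)-b_u(x)|}{a_u(x)-a_y(x)}=O(1/\beta_x).$$
For $x\ne u$, (9) gives $p_{ux}\to0$ and $p_{yx}d_x\le d_y+o(1)$. Therefore
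$$c_xp_{xx}/d_x-o(1)\le\beta_xr_x\le c_x/d_x+o(1).\tag{10}$$
In particular, $Lr_l\to1$, where $L=\beta_ld_l/c_l$ is nondecreasing and tends to infinity.

Bounding the maximum in (8) by a single term and by the sum gives $C^{-1}\psi(r_x)\le v_x\le C\psi(r_x)$. We have $\psi'(r)=\phi(1/r)$, where $\phi$ is the normal density. By l'Hôpital's rule, $\psi(\theta r)/\psi(r)\to0$ as $r\downarrow0$ for each $\theta\in(0,1)$. So, for $x,z\in S$,
$$v_x\ge v_z\quad\text{implies}\quad r_x\ge(1-o(1))r_z.\tag{11}$$

*Step 3: sampling ratios.* At the times when $x\in S\setminus\{u\}$ is measured, (10) and (11) with $z=l$ give $\beta_x/L\le c_x/d_x+o(1)$. This ratio rises by $o(1)$ at such a measurement and cannot rise otherwise. So the bound holds at all times. The same argument with $r_u=O(1/\beta_u)$ shows that $\beta_u/L$ is bounded.

Pass to a subsequence of the times at which $l$ is measured, along which all weights converge and $\beta_z/L\to q_z$ for $z\in S$. For every $x\in\mathcal X$ we then have $v_x\le v_l\le C\psi(r_l)$. By (4) and the convexity of $\psi$, $|b_x(x)-b_l(x)|=O(1/L)$. By (3), $b_x(x)=O(1/L)$.

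Now (5) and (7) give $\min_i((\bar\sigma_x^i)^2+\nu_x^i)=O(1/L)$. The ratios $\sigma_x^i/\bar\sigma_x^i$ are bounded by (1), so $\sigma_x^2=O(1/L)$.

Consequently, any kernel with positive limiting weight at $y$ has $e_y^i=\sigma_y^2/w_y^i=O(1/L)$. Its variance and its bias give, respectively,
$$\sum_{z\in S}q_zK_i(y,z)>0,\qquad\sum_{z\in S}q_zK_i(y,z)(d_z-d_y)=0.$$
Call $y\ne u$ *balanced* if one such kernel has $q_zK_i(y,z)>0$ for some $z\in S\setminus\{y\}$. In that case
$$d_y=\frac{\sum_{z\in S\setminus\{y\}}q_zK_i(y,z)d_z}{\sum_{z\in S\setminus\{y\}}q_zK_i(y,z)}.\tag{12}$$
Every $y\in T$ is balanced. If $y\in S\setminus\{u\}$ is not balanced, then $p_{yy}\to1$. Since $v_l\ge v_y$, (10) and (11) give $q_y\ge c_y/d_y$. Together with the upper bound above, this yields
$$d_y=c_y/q_y.\tag{13}$$

*Step 4: counting dimensions.* Choose one equation (12) for each balanced $y$. The $d_z$, $z\in S$, are distinct, so each balanced $y\in S$ puts positive weight on some $z$ with $d_z<d_y$. Following these links leads out of the balanced set. Hence the substochastic matrix of weights among balanced members of $S$ has spectral radius below one. Thus (12), (13) and $d_u=0$ determine $d$ from $q$.

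By Cramer's rule, $d_y=F_y(q)$ for all $y$, where the $F_y$ are rational and homogeneous of degree $-1$. Only finitely many such families $F$ can occur.

Suppose $y,y'\in T$ and $m_y^\infty\ne m_{y'}^\infty$. Then
$$\mu_z=m_y^\infty+(m_{y'}^\infty-m_y^\infty)\,\frac{F_y(q)-F_z(q)}{F_y(q)-F_{y'}(q)},\qquad z\in S.$$
The right side is homogeneous of degree zero in $q$. Since $q_l=c_l/d_l>0$, we may rescale to $q_l=1$. For fixed $m_T^\infty$, the vector $\mu_S$ therefore lies in one of finitely many smooth images of open subsets of $\mathbb R^{|S|-1}$. These images are null in $\mathbb R^S$. The corresponding set of pairs $(\mu_S,m_T^\infty)$ is $\sigma$-compact, hence Borel. By Lemma 1, this case has probability zero.

Finally, let the prior means be distinct, and fix deterministic measurement counts for two alternatives. If both counts are zero, their base estimates differ. Otherwise the difference has a density. A countable union shows that almost surely no two members of $T$ share a final base estimate. Hence $|T|\le1$. □

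## References

1. Barut, E., Powell, W.B.: Optimal learning for sequential sampling with non-parametric beliefs. J. Glob. Optim. **58**, 517–543 (2014)
2. Bect, J., Bachoc, F., Ginsbourger, D.: A supermartingale approach to Gaussian process based sequential design of experiments. Bernoulli **25**, 2883–2919 (2019)
3. Frazier, P.I., Powell, W.B.: Consistency of sequential Bayesian sampling policies. SIAM J. Control Optim. **49**, 712–731 (2011)
4. Frazier, P.I., Powell, W.B., Dayanik, S.: A knowledge-gradient policy for sequential information collection. SIAM J. Control Optim. **47**, 2410–2439 (2008)
5. Frazier, P.I., Powell, W.B., Dayanik, S.: The knowledge-gradient policy for correlated normal beliefs. INFORMS J. Comput. **21**, 599–613 (2009)
6. Gupta, S.S., Miescke, K.J.: Bayesian look ahead one-stage sampling allocations for selection of the best population. J. Stat. Plan. Inference **54**, 229–244 (1996)
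7. Li, Y., Gao, S.: On the finite-time performance of the knowledge gradient algorithm. arXiv:2206.06847 (2022)
8. Mes, M.R.K., Powell, W.B., Frazier, P.I.: Hierarchical knowledge gradient for sequential sampling. J. Mach. Learn. Res. **12**, 2931–2974 (2011)
9. Ryzhov, I.O.: On the convergence rates of expected improvement methods. Oper. Res. **64**, 1515–1528 (2016)
10. Vazquez, E., Bect, J.: Convergence properties of the expected improvement algorithm. arXiv:0712.3744 (2007)
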